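\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{asmp}{Assumption}
\newtheorem{defn}{Definition}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{rmk}{Remark}

\newcommand{\NN}{\mathbb{N}}
\newcommand{\TS}{\mathcal{T}}
\newcommand{\TA}{\hat{\mathcal{T}}}

\title{\LARGE \bf
A Short Proof of Approximate Simulation for the\\
Friedkin--Johnsen Model under Contraction and Margin Conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We revisit the approximation of a Friedkin--Johnsen (FJ) opinion model with thresholded outputs by a model with discretized parameters.
Xing, Raghavan, Schaub, and Johansson proved that the discretized model approximately simulates the original one under three conditions: the original update contracts the Euclidean norm, few opinions lie near the threshold at any time, and the parameter errors are small.
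We give a shorter proof that uses no auxiliary lemma.
One identity controls the opinion error, and one counting inequality controls the output error.
The identity collects the whole effect of rounding the stubbornness in a single term, so the two update matrices never have to be compared.
As a result, the spectral norm of the influence matrix drops out of the error constant, and the same conclusion holds under a weaker accuracy requirement.
Two explicit examples illustrate the gain.
\end{abstract}

\section{Introduction}
The Friedkin--Johnsen (FJ) model~\cite{fj} describes agents who balance the views of their neighbors against their own initial views.
Data on such a process often record only which side of an issue each agent takes.
Deciding whether the model explains these data requires a search over a continuum of parameters.
A grid makes the search finite, but one must then know that rounding the parameters changes few outputs.
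This paper gives a short proof of a guarantee of this kind.

\subsection{Related Work}
The result we reprove is Theorem~1 of Xing, Raghavan, Schaub, and Johansson~\cite{xing}.
The abstraction, the simulation relation, and the assumptions below are theirs, and so is the plan of bounding the opinion error by contraction and then counting output errors.
Their proof is the only earlier one that we know.
Approximate simulation in general is developed in~\cite{girard}, and its use for finite models of incrementally stable systems in~\cite{pola}.

Several papers study how the equilibrium of the FJ model responds to its parameters.
Changes in the network are treated in~\cite{wang,boudourides}, and changes in stubbornness in~\cite{abebe,boudourides}.
In particular, the derivative of the equilibrium with respect to an agent's stubbornness is proportional to the gap between that agent's initial opinion and the average opinion of its neighbors~\cite[Thm.~2.8]{boudourides}; see also~\cite[Sec.~5.1]{abebe}.
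Our proof uses a finite-difference form of this observation along trajectories.

Passing from a mean-square error to an error in thresholded values is a standard use of Markov's inequality under a margin condition.
It appears, for instance, in the comparison inequalities for plug-in classifiers~\cite[Sec.~5]{audibert}.
We cite these works for credit only, and none of their results is assumed.

\subsection{Contribution}
We prove~\cite[Thm.~1]{xing} in full, directly from the update equations (Theorem~\ref{thm:main}).
The simplification comes from the fact that stubbornness is the weight in an average of two numbers in $[0,1]$.
Changing this weight by $\eta$ moves the average by at most $|\eta|$, whatever the network is.
This replaces the matrix perturbation estimate in~\cite{xing}.
The outputs are then handled by one inequality that covers all times, including the initial one.

The shorter argument also proves more.
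Under the same contraction and margin conditions, the stubbornness error enters with coefficient $1$ instead of $1+\|W\|$, where $W$ is the influence matrix.
The latter coefficient is always at least $2$, and it can equal $1+\sqrt n$ for $n$ agents.

\subsection{Outline}
Section~\ref{sec:prelim} fixes the definitions.
Section~\ref{sec:main} contains the proof and compares it with the earlier one.
Examples follow in Section~\ref{sec:examples}, and closing comments in Section~\ref{sec:conclusion}.

\subsubsection*{Notation}
Time ranges over $\NN=\{0,1,\dots\}$.
Vectors carry the Euclidean norm and matrices the induced norm, both written $\|\cdot\|$.
A stochastic matrix is nonnegative with unit row sums.
For $y,y'\in\{0,1\}^n$, the fraction of coordinates in which they differ is $\|y-y'\|_{\mathrm H}$.
Hats mark quantities of the abstraction, which carry the superscript ``ab'' in~\cite{xing}.

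\section{Preliminaries}\label{sec:prelim}
This section recalls the setting of~\cite{xing}.

\subsection{The Friedkin--Johnsen Model}
An FJ model on $n$ agents is specified by initial opinions $x(0)\in[0,1]^n$, a stochastic matrix $W$, and a diagonal matrix $\Lambda$ of stubbornness values $\lambda_i\in[0,1]$.
It evolves by
\begin{equation}\label{eq:fj}
x(t+1)=(I-\Lambda)Wx(t)+\Lambda x(0).
\end{equation}
Each new opinion is a convex combination of earlier ones, so $x(t)\in[0,1]^n$ for all $t$.
Given a threshold $\gamma$, the output $y(t)\in\{0,1\}^n$ has $y_i(t)=1$ exactly when $x_i(t)\ge\gamma$.

\subsection{Transition Systems}
The transition system $\TS$ of this model has states $s=(x,z)$, where $z$ stores the initial opinions.
Its only initial state is $(x(0),x(0))$, and its transitions are
\[
(x,z)\to\big((I-\Lambda)Wx+\Lambda z,\;z\big).
\]
The output $H(x,z)$ is obtained by thresholding $x$ at $\gamma$.
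Thus $\TS$ has a single path, $s(t)=(x(t),x(0))$, and $H(s(t))=y(t)$.
The state set may be any subset of $[0,1]^{2n}$ that contains this path.

\subsection{Approximate Simulation}
Let $\TA$ be the transition system of a second FJ model, with data $(\hat x(0),\hat W,\hat\Lambda)$ and the same $n$ and $\gamma$.

\begin{defn}[{\cite[Def.~2]{xing}}]\label{def:sim}
We write $\TS\preceq_\delta\TA$, and say that $\TA$ $\delta$-approximately simulates $\TS$, if some relation $R$ between their states has the following properties.
\begin{enumerate}
\item The two initial states are related.
\item Related states $s=(x,z)$ and $\hat s=(\hat x,\hat z)$ satisfy $\|x-\hat x\|\le\delta\sqrt n$ and $\|H(s)-H(\hat s)\|_{\mathrm H}\le\delta$.
\item If $s$ and $\hat s$ are related, then each successor of $s$ is related to a successor of $\hat s$.
\end{enumerate}
\end{defn}

\subsection{Specification and Problem Statement}
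Fix observations $\tilde y(0),\dots,\tilde y(T)\in\{0,1\}^n$ and a tolerance $\kappa\ge0$.
The notation $\TS\models\Phi^\kappa$ means that $\|y(t)-\tilde y(t)\|_{\mathrm H}\le\kappa$ for $0\le t\le T$.

{\bf Problem.} Determine how closely the data of $\TA$ should match those of $\TS$ to ensure $\TS\preceq_\delta\TA$, so that the observations can be tested on $\TA$.

\section{Main Results}\label{sec:main}
We state the two assumptions, prove the theorem, and then record its consequence for verification.
The first assumption combines Assumption~1 of~\cite{xing} with conditions (5) and (6) there, which together specify the abstraction.

\begin{asmp}\label{asmp:grid}
Let $d_x,d_\lambda$ be positive integers and let $\varepsilon_w\ge0$.
The matrix $\hat W$ is stochastic, and for each agent $i$,
\[
\hat x_i(0)\in\big\{\tfrac1{2d_x},\tfrac3{2d_x},\dots,\tfrac{2d_x-1}{2d_x}\big\},\quad
\hat\lambda_i\in\big\{0,\tfrac1{d_\lambda},\dots,1\big\}.
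\]
Moreover, $\|W-\hat W\|\le\varepsilon_w$ and
\[
\|x(0)-\hat x(0)\|\le\frac{\sqrt n}{2d_x},\qquad
\|\Lambda-\hat\Lambda\|\le\frac1{2d_\lambda}.
\]
\end{asmp}

The second is the margin condition, Assumption~2 of~\cite{xing}.

\begin{asmp}\label{asmp:margin}
The number $\delta>0$ is such that, at each time $t\in\NN$, at most $\delta n/2$ agents have $|x_i(t)-\gamma|\le\sqrt{2\delta}$.
\end{asmp}

Define the contraction factor and the total parameter error by
\[
\rho=\|(I-\Lambda)W\|,\qquad
\varepsilon=\varepsilon_w+\frac1{2d_x}+\frac1{2d_\lambda}.
\]

\begin{thm}\label{thm:main}
Under Assumptions~\ref{asmp:grid} and~\ref{asmp:margin}, if $\rho<1$ and $\varepsilon\le(1-\rho)\delta$, then $\TS\preceq_\delta\TA$.
\end{thm}

\begin{proof}
Let $e(t)=x(t)-\hat x(t)$.
Subtracting the two updates gives
\begin{align}
e(t+1)={}&(I-\Lambda)We(t)+(I-\Lambda)(W-\hat W)\hat x(t)\notag\\
&+\Lambda e(0)+(\Lambda-\hat\Lambda)\big(\hat x(0)-\hat W\hat x(t)\big).\label{eq:identity}
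\end{align}
The vectors $\hat x(t)$ and $\hat x(0)-\hat W\hat x(t)$ lie in $[-1,1]^n$, and $\|\Lambda\|,\|I-\Lambda\|\le1$.
So the norms of the last three terms sum to at most $\varepsilon\sqrt n$, and
\[
\|e(t+1)\|\le\rho\|e(t)\|+(1-\rho)\delta\sqrt n.
\]
Since $\|e(0)\|\le\varepsilon\sqrt n\le\delta\sqrt n$, induction gives $\|e(t)\|\le\delta\sqrt n$ for all $t$.

Let $m$ be the number of agents with $y_i(t)\ne\hat y_i(t)$.
For each of them $\gamma$ lies between $x_i(t)$ and $\hat x_i(t)$, so $|e_i(t)|\ge|x_i(t)-\gamma|$.
By Assumption~\ref{asmp:margin}, at least $m-\delta n/2$ of them have $e_i(t)^2>2\delta$.
Hence
\begin{equation}\label{eq:count}
2\delta\,(m-\delta n/2)\le\|e(t)\|^2\le\delta^2n,
\end{equation}
that is, $m\le\delta n$.

Thus $R=\{(s(t),\hat s(t)):t\in\NN\}$ has property~2 of Definition~\ref{def:sim}.
It contains the initial pair, and it has property~3 because successors are unique.
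\end{proof}

\begin{rmk}\label{rmk:strength}
Theorem~1 of~\cite{xing} has the same conclusion.
Its hypotheses are Assumptions~\ref{asmp:grid} and~\ref{asmp:margin}, $\rho<1$, $d_x\ge1/(2\delta)$, and
\begin{equation}\label{eq:old}
\varepsilon_w+\frac1{2d_x}+\frac{1+\|W\|}{2d_\lambda}\le(1-\rho)\delta.
\end{equation}
The left side of~\eqref{eq:old} exceeds $\varepsilon$, so that theorem is a special case of Theorem~\ref{thm:main}.
Its separate condition on $d_x$ already follows from~\eqref{eq:old}.
\end{rmk}

\begin{rmk}
The proof above replaces both Lemma~1 of~\cite{xing} and the proof of Theorem~1 there.
That argument first estimates $\|(I-\Lambda)W-(I-\hat\Lambda)\hat W\|$ by one decomposition.
It inserts the result into a second decomposition, of the opinion error, in which $\Lambda-\hat\Lambda$ occurs again.
The two occurrences are bounded separately, which produces the coefficient $1+\|W\|$.
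In~\eqref{eq:identity} they form one term, so the matrix estimate and $\|W\|$ both disappear.

For the outputs,~\cite{xing} restricts the error vector to the agents far from the threshold, removes those with large errors, and counts the agents that remain.
This is done for successor states, and the initial state is treated separately.
Counting disagreements along the two paths reduces these steps to~\eqref{eq:count}.
It also makes explicit the relation $R$, which~\cite{xing} leaves implicit.
\end{rmk}

The transfer of specifications in~\cite[Prop.~1]{xing} now holds with the weaker accuracy requirement, in both directions.

\begin{prop}
Under the hypotheses of Theorem~\ref{thm:main}, let $\kappa\ge0$.
If either of $\TS$ and $\TA$ satisfies $\Phi^\kappa$, then the other satisfies $\Phi^{\kappa+\delta}$.
\end{prop}

\begin{proof}
By~\eqref{eq:count}, $\|y(t)-\hat y(t)\|_{\mathrm H}\le\delta$ for all $t$.
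By the triangle inequality, the distances from $y(t)$ and $\hat y(t)$ to $\tilde y(t)$ differ by at most $\delta$.
\end{proof}

\section{Numerical Examples}\label{sec:examples}
The following examples compare Theorem~\ref{thm:main} with~\eqref{eq:old} and play no part in the proof.
Both are computed in closed form, with $\gamma=1/2$, $\hat W=W$, and $\varepsilon_w=0$.
To check the margin condition we use $|x_i(t)-x_i(0)|\le1-\lambda_i$, which follows from~\eqref{eq:fj}.

First take two agents, each listening only to the other, so that $\|W\|=1$.
Let $d_x,d_\lambda\ge50$, and put $a=1/(2d_\lambda)$ and $b=1/(2d_x)$.
Choose
\begin{align*}
\Lambda&=(1-a)I, & x(0)&=(2b,\,1-2b),\\
\hat\Lambda&=I, & \hat x(0)&=(b,\,1-b).
\end{align*}
Then Assumption~\ref{asmp:grid} holds, $\rho=a$, and $\varepsilon=a+b$.
Every opinion stays within $0.03$ of $0$ or $1$, so Assumption~\ref{asmp:margin} holds for all $0<\delta\le2/99$.
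Theorem~\ref{thm:main} therefore applies with $\delta=(a+b)/(1-a)$.
On the other hand, one update gives
\[
\|e(1)\|=(a+b-4ab)\sqrt2.
\]
Every simulation relation contains $(s(1),\hat s(1))$, so no $\delta<a+b-4ab$ is possible.
For $d_x=d_\lambda=50$ this lower bound is $0.0196$.
Theorem~\ref{thm:main} gives $\delta=2/99\approx0.0202$, whereas~\eqref{eq:old} needs $\delta\ge3/99\approx0.0303$.
As $a,b\to0$, the ratio of the lower bound to our value tends to $1$.
Hence $\varepsilon$ in Theorem~\ref{thm:main} cannot be replaced by $c\varepsilon$ for any constant $c<1$.

Next take $n\ge9$ agents who all listen to agent~$1$.
Every row of $W$ is $(1,0,\dots,0)$, so $\|W\|=\sqrt n$.
Let $\lambda_i=1-1/(2\sqrt n)$, $x(0)\in\{0,1\}^n$, and $\delta=1/20$.
Then $\rho=1/2$, and Assumption~\ref{asmp:margin} holds because $|x_i(t)-\gamma|\ge1/3>\sqrt{2\delta}$.
After rounding to the nearest grid points, Theorem~\ref{thm:main} applies with $d_x=d_\lambda=40$ for every such $n$.
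Condition~\eqref{eq:old} requires $d_\lambda>20(1+\sqrt n)$.

\section{Conclusion}\label{sec:conclusion}
For contractive FJ models that satisfy the margin condition, the approximate simulation theorem of~\cite{xing} follows from the identity~\eqref{eq:identity} and the count~\eqref{eq:count}.
Keeping the stubbornness error in one term shortens the proof and permits a coarser grid.
The margin condition remains a hypothesis on the whole trajectory, and general criteria for it in terms of the parameters would be useful.

\end{document}
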